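# Variational Inequalities with a Convex Minty Bifunction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the operators $F$ on an open convex set $X\subseteq\mathbb R^n$ for which $\langle F(x),x-y\rangle$ is convex in $x$ for every $y\in X$. They are characterized by a bound on their Taylor remainder. They are automatically monotone with a locally Lipschitz Jacobian, and they are affine when $X=\mathbb R^n$. If the compact convex feasible set $K\subset X$ satisfies $K+r(K-K)\subseteq\overline X$, a damped Newton step divides Auslender's gap function by at least $1+r$. No deterministic method using local evaluations of $F$ has a better bound valid in all dimensions, even by a constant factor. If $X$ is only the interior of $K$, and $K$ has a $\nu$-self-concordant barrier, then $O(\sqrt\nu\log(\nu/\varepsilon))$ evaluations reduce the gap to $\varepsilon$ times its value at the analytic centre. On suitable sets, every such method needs order $\sqrt\nu$ evaluations already for $\varepsilon=1/12$.

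**Key words:** gap functions, lower complexity bounds, Minty variational inequality, Newton's method.

## 1. Introduction

Let $X\subseteq\mathbb R^n$ be open and convex, let $F:X\to\mathbb R^n$, and let $K\subset X$ be nonempty, compact and convex. We consider the variational inequality

$$\text{find } y^*\in K \text{ s.t. } \langle F(y^*),x-y^*\rangle\ge0,\quad\forall x\in K. \tag{VI}$$

For continuous monotone $F$, its solutions are those of the Minty problem $f(x,y^*)\ge0$, $\forall x\in K$, where

$$f(x,y):=\langle F(x),x-y\rangle .$$

This bifunction generates the Minty gap function $g$ and Auslender's gap function $p$ [2]:

$$g(y):=\max_{x\in K}[-f(x,y)],\qquad p(x):=\max_{y\in K}f(x,y). \tag{1}$$

Both are nonnegative on $K$ and vanish there exactly at the solutions.

Mastroeni [11, Section 5] applies descent methods to the Minty problem under the hypothesis that $f(\cdot,y)$ is convex for every feasible $y$. The example offered there is a positive semidefinite linear map. We ask which operators satisfy this hypothesis, and how hard their variational inequalities are.

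Section 2 answers the first question. The hypothesis forces differentiability and amounts to one inequality on the Taylor remainder of $F$. Section 3 derives linear rates from this inequality, first for the method of [11] and then for two Newton methods. The Newton rates depend only on the sets $K$ and $X$, or on a barrier for $K$. Section 4 contains the main results: the rate of the first Newton method is exactly optimal among dimension-free bounds, and that of the second is optimal up to a logarithm at fixed accuracy. Both statements concern deterministic methods using local evaluations of $F$. Section 5 gives examples.

On the nonnegative orthant, the hypothesis says that $\langle F(x),x\rangle$ is convex and the components of $F$ are concave. These conditions have long been used to turn $VI$ into a convex program [7, 1]. For gradients of logarithmically homogeneous barriers, it is the convexity property that Güler [6] established in the hyperbolic case. Regularized Minty problems are studied in [3].

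The Newton direction we use is Josephy's [8]. It was globalized by gap functions in [10, 18]. The global rates of [12] for monotone problems are sublinear and involve a Lipschitz constant of the Jacobian. Linear rates are known for minimization when the Hessians at different points are comparable [9, 5], a property that fails in our class (Remark 2.1). Path-following bounds with the factor $\sqrt\nu$ are known for smooth operators compatible with a barrier [15, Chapter 7], and under the scaled Lipschitz condition [20, 16]. Our Theorem 3.3 follows that scheme, with the required estimate now supplied by convexity alone. Lower bounds such as [19] concern particular families of interior-point algorithms. We are not aware of earlier versions of Theorems 4.1 and 4.2.

We write $\nabla F$ for the Jacobian of $F$, $f'_x$ for the gradient of $f$ in its first argument, and $s_+:=\max\{s,0\}$. For differentiable $F$ we put

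$$S_x(d):=\langle\nabla F(x)d,d\rangle,\qquad R(x,w):=F(w)-F(x)-\nabla F(x)(w-x).$$

## 2. Minty-convex operators

No continuity is required in the following definition.

DEFINITION 2.1 *The operator $F$ is Minty-convex on $X$ iff $f(\cdot,y)$ is convex on $X$ for every $y\in X$.*

By passing to the limit, $f(\cdot,y)$ is then convex for every $y\in\overline X$.

THEOREM 2.1 *The following statements are equivalent:*

*i) $F$ is Minty-convex on $X$;*

*ii) $F$ is continuously differentiable and*

$$\langle R(x,w),y-w\rangle\le S_x(w-x),\quad\forall x,w\in X,\ \forall y\in\overline X; \tag{2}$$

*iii) $F$ has a locally Lipschitz Jacobian and, for almost every $x\in X$,*

$$\langle D^2F(x)[d,d],y-x\rangle\le2S_x(d),\quad\forall d\in\mathbb R^n,\ \forall y\in X.$$

*They imply that $F$ is monotone on $X$.*

*Proof.* Assume i). Finite convex functions on $X$ are locally Lipschitz, and $\langle F(x),y'-y\rangle=f(x,y)-f(x,y')$. Hence $F$ is locally Lipschitz. For fixed $x\in X$ it follows that

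$$f(w,x)=\langle F(x),w-x\rangle+O(\|w-x\|^2),$$

so $f(\cdot,x)$ is differentiable at $x$. Given $y\in X$, write $x=\lambda y+(1-\lambda)y'$ with $y'\in X$ and $0<\lambda<1$. Then

$$f(\cdot,x)=\lambda f(\cdot,y)+(1-\lambda)f(\cdot,y').$$

By the sum rule for subdifferentials, $f(\cdot,y)$ has a single subgradient at $x$. Thus every $f(\cdot,y)$ is a differentiable convex function, hence continuously differentiable. Therefore so is $F$.

For any differentiable $F$ we have $f'_x(x,y)=F(x)+\nabla F(x)^T(x-y)$, which gives

$$f(w,y)-f(x,y)-\langle f'_x(x,y),w-x\rangle=S_x(w-x)-\langle R(x,w),y-w\rangle. \tag{3}$$

This proves that i) and ii) are equivalent.

Assume ii). Taking $y=w$ gives $S_x\ge0$, so $F$ is monotone. Letting $y$ range over a ball about $w$ gives $\|R(x,w)\|\le C\|w-x\|^2$ locally. In the identity

$$[\nabla F(x')-\nabla F(x)](w-x')=R(x,w)-R(x,x')-R(x',w),$$

let $w$ range over the sphere $\|w-x'\|=\|x'-x\|$. We obtain $\|\nabla F(x')-\nabla F(x)\|\le6C\|x'-x\|$ locally. At a point $x$ where $\nabla F$ is differentiable, put $w=x+sd$ in (2), divide by $s^2$ and let $s\to0$. This yields iii).

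Finally, under iii), $f(\cdot,y)$ has a locally Lipschitz gradient and a positive semidefinite Hessian almost everywhere. It is therefore convex. □

COROLLARY 2.1 *Let $F$ be Minty-convex on $X$. If $X=\mathbb R^n$, or if $\nabla F$ is skew-symmetric at one point, then $F$ is affine.*

*Proof.* In the first case, the left side of (2) is an affine function of $y$ that is bounded above on $\mathbb R^n$. In the second case, $S_x=0$ for some $x$, and that affine function attains its maximum at the interior point $w$. In both cases $R(x,w)=0$ for all $w$. □

REMARK 2.1 On $\mathbb R^n$, the example of [11] is thus the only one, up to an additive constant. On other domains the class is much larger, and the regularity in Theorem 2.1 cannot be improved to $C^2$: the function $x/(1+|x|)$ satisfies iii) on $(-1,1)$.

The rank of $S_x$ may also vary. For $F(u,v)=(u,u^2v)$ and $y=(u',v')$, the Hessian of $f(\cdot,y)$ has diagonal entries $2+2v(v-v')$ and $2u^2$, and determinant

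$$4u^2[1+v(v-v')-(2v-v')^2].$$

Hence $F$ is Minty-convex on $\mathbb R\times(-\frac14,\frac14)$. Here $S_x$ has rank one when $u=0$ and rank two otherwise.

## 3. Descent methods for VI

Throughout this section $F$ is Minty-convex on $X$. For the first two algorithms we fix $r>0$ such that

$$K+r(K-K)\subseteq\overline X. \tag{4}$$

Such an $r$ exists because $K\subset X$ is compact. It does not depend on $F$ or on the choice of affine coordinates.

LEMMA 3.1 *Under (4), for all $x,w,y\in K$,*

$$-\frac1r\,S_x(w-x)\le\langle R(x,w),y-w\rangle\le\frac1{1+r}\,S_x(w-x). \tag{5}$$

*Proof.* Apply (2) with $y$ replaced by $w+r(w-y)$, and then by $y+r(y-w)$. □

The first method is Algorithm 3.1 of [11], applied to the Minty problem.

**Algorithm 3.1**

Step 1. Choose $y_0\in K$ and set $k=0$.

Step 2. Let $x_k$ be any minimizer of $f(\cdot,y_k)$ on $K$.

Step 3. Let $y_{k+1}$ minimize $g$ on the segment $[y_k,x_k]$. Increase $k$ and return to Step 2.

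THEOREM 3.1 *Assume (4), and suppose that for some $\kappa\ge1$*

$$\langle\nabla F(x)b,a\rangle^2\le\kappa^2S_x(a)S_x(b),\quad\forall x\in K,\ \forall a,b\in\mathbb R^n. \tag{6}$$

*Then Algorithm 3.1 satisfies*

$$g(y_{k+1})\le\Big(1-\frac{3r}{4\kappa^2(1+r)}\Big)g(y_k).$$

*If $F$ is a gradient, (6) holds with $\kappa=1$.*

*Proof.* Put $y=y_k$, $x=x_k$, $a=y-x$ and $\lambda=r/(1+r)$. By optimality of $x$,

$$\langle f'_x(x,y),w-x\rangle\ge0,\quad\forall w\in K.$$

For $w=y$ this reads $S_x(a)\le\langle F(x),a\rangle=g(y)$.

Let $y(t)=y-ta$ with $t\in[0,1]$. Then

$$f(x,y(t))=-(1-t)g(y),\qquad f'_x(x,y(t))=f'_x(x,y)+t\nabla F(x)^Ta.$$

For $w\in K$ and $b=w-x$, relations (3), (5) and (6) give

$$f(w,y(t))\ge-(1-t)g(y)-t\kappa\sqrt{S_x(a)S_x(b)}+\lambda S_x(b)\ge-\Big(1-t+\frac{t^2\kappa^2}{4\lambda}\Big)g(y).$$

The choice $t=\lambda/\kappa^2$ proves the estimate. The last assertion is the Cauchy–Schwarz inequality. □

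The dependence on the asymmetry $\kappa$ disappears if we follow the Newton direction and measure progress by $p$.

**Algorithm 3.2**

Step 1. Choose $x_0\in K$ and set $k=0$.

Step 2. Let $z_k\in K$ be any solution of

$$\langle F(x_k)+\nabla F(x_k)(z_k-x_k),\,y-z_k\rangle\ge0,\quad\forall y\in K.$$

Step 3. Put $x_{k+1}=x_k+\frac r{1+r}(z_k-x_k)$. Increase $k$ and return to Step 2.

The problem in Step 2 has a solution because $K$ is compact and convex.

THEOREM 3.2 *Under (4), Algorithm 3.2 satisfies $p(x_{k+1})\le p(x_k)/(1+r)$. In particular,*

$$p(x_k)\le(1+r)^{-k}p(x_0), \tag{7}$$

*and all accumulation points of $\{x_k\}$ solve VI.*

*Proof.* Put $x=x_k$, $d=z_k-x$, $t=r/(1+r)$ and $w=x+td$, and fix $y\in K$. The function

$$\ell(s):=\langle F(x)+s\nabla F(x)d,\;x+sd-y\rangle$$

is quadratic, with coefficient $S_x(d)$ for $s^2$. It satisfies $\ell(0)\le p(x)$ and $\ell(1)\le0$. Hence

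$$\ell(t)\le(1-t)p(x)-t(1-t)S_x(d).$$

By the first inequality in (5),

$$f(w,y)=\ell(t)+\langle R(x,w),w-y\rangle\le(1-t)p(x)+\Big[\frac{t^2}r-t(1-t)\Big]S_x(d).$$

The bracket is zero. Maximizing over $y$ gives the estimate, and continuity of $p$ gives the last assertion. □

REMARK 3.1 The function $p$ is convex, being a maximum of convex functions. An exact line search for $p$ on $[x_k,z_k]$, as in [10], is therefore a convex problem. It also achieves (7), without knowledge of $r$.

We now drop the requirement $K\subset X$ and take $X=\operatorname{int}K\ne\emptyset$. The operator may then be unbounded, and $p$ is defined on $X$ by (1). Let $B$ be a $\nu$-self-concordant barrier for $K$, with $\nu\ge1$. Put $\|d\|_x=\langle\nabla^2B(x)d,d\rangle^{1/2}$, and let $\|\cdot\|_x^*$ be the dual norm. We use the following facts [14, Chapter 4], valid for $x\in X$.

(a) If $\delta=\|d\|_x<1$, then $x+d\in X$ and
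$$(1-\delta)^2\nabla^2B(x)\preceq\nabla^2B(x+d)\preceq(1-\delta)^{-2}\nabla^2B(x).$$

(b) $\|\nabla B(x)\|_x^*\le\sqrt\nu$.

(c) If $\|c+\nabla B(x)\|_x^*\le\beta<1$, then
$$\max_{y\in K}\langle c,x-y\rangle\le\nu+\frac{\beta(\beta+\sqrt\nu)}{1-\beta}.$$

Write $\Psi_t:=tF+\nabla B$ for $t>0$. Its Jacobian is positive definite, hence invertible.

**Algorithm 3.3**

Step 1. Let $x_0$ be the analytic centre, that is, the minimizer of $B$. If $p(x_0)=0$, stop. Otherwise put $t_0=1/(9p(x_0))$ and $k=0$.

Step 2. Put $t_{k+1}=\big(1+\frac1{8\sqrt\nu}\big)t_k$.

Step 3. Put $x_{k+1}=x_k-\nabla\Psi_{t_{k+1}}(x_k)^{-1}\Psi_{t_{k+1}}(x_k)$. Increase $k$ and return to Step 2.

The Newton step obeys the same estimate as for a constant operator.

PROPOSITION 3.1 *Let $\rho:=\|\Psi_t(x)\|_x^*<1$ and $d=-\nabla\Psi_t(x)^{-1}\Psi_t(x)$. Then $w=x+d$ belongs to $X$ and*

$$\|\Psi_t(w)\|_w^*\le\frac{\rho^2}{(1-\rho)^2}.$$

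*Proof.* With $\delta=\|d\|_x$ we have

$$tS_x(d)+\delta^2=-\langle\Psi_t(x),d\rangle\le\rho\delta.$$

Thus $\delta\le\rho$, $w\in X$ and $tS_x(d)\le\rho^2-\delta^2$. Moreover $\Psi_t(w)=tR(x,w)+e$, where

$$e=\int_0^1[\nabla^2B(x+sd)-\nabla^2B(x)]d\,ds.$$

By (a), $\|e\|_x^*\le\delta^2/(1-\delta)$, and so $\|e\|_w^*\le\delta^2/(1-\delta)^2$. Also by (a), every $y$ with $\|y-w\|_w<1$ may be used in (2). This gives $\|R(x,w)\|_w^*\le S_x(d)$. Therefore

$$\|\Psi_t(w)\|_w^*\le\rho^2+\delta^2[(1-\delta)^{-2}-1].$$

The right side increases with $\delta$, and $\delta\le\rho$. □

THEOREM 3.3 *Let $F$ be Minty-convex on the interior of the compact convex set $K$, and let $B$ be a $\nu$-self-concordant barrier for $K$. Then Algorithm 3.3 satisfies*

$$p(x_k)\le18\nu\Big(1+\frac1{8\sqrt\nu}\Big)^{-k}p(x_0). \tag{8}$$

*Proof.* We show by induction that $\|\Psi_{t_k}(x_k)\|_{x_k}^*\le1/9$. This holds for $k=0$, since $\nabla B(x_0)=0$ and (a) gives $\|F(x_0)\|_{x_0}^*\le p(x_0)$. If it holds for $k$, then (b) yields

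$$\|\Psi_{t_{k+1}}(x_k)\|_{x_k}^*\le\frac19+\frac{1/9+\sqrt\nu}{8\sqrt\nu}\le\frac14,$$

and Proposition 3.1 gives the claim for $k+1$. Now (c), with $c=t_kF(x_k)$ and $\beta=1/9$, gives $t_kp(x_k)\le2\nu$. □

## 4. Lower bounds

Each iteration of Algorithms 3.2 and 3.3 evaluates $F$ and $\nabla F$ at one point. We compare these algorithms with all methods of the following kind.

A *local evaluation* at $z\in X$ returns any information that is the same for two operators agreeing near $z$. It may, for instance, include all existing derivatives. A *deterministic method with $k$ evaluations* knows $K$ and $X$. It chooses points $z^1,\dots,z^k\in X$ and then an output $z^{k+1}\in K$, each as an arbitrary function of the preceding answers.

We use the resisting-oracle technique of [13], in the form of a chain revealed one link at a time (see also [4]). The task is to build a Minty-convex chain that loses only a factor close to $1+r$ per link.

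Let $\mathbb S^m$ be the space of symmetric $m\times m$ matrices with the trace inner product. Put $N=k+1$ and

$$\Sigma=\{Z\in\mathbb S^m:Z\succeq0,\ \operatorname{tr}Z\le1\},\qquad K=\Sigma^N,\qquad X=\operatorname{int}\big(K+r(K-K)\big). \tag{9}$$

Then $K\subset X$ and (4) holds. In this section, the subscripts in $x=(x_1,\dots,x_N)$ denote blocks.

Given $\tau\in(0,1)$ and unit vectors $u_1,\dots,u_N\in\mathbb R^m$, define

$$V_j=u_ju_j^T,\qquad s_j(x)=\langle V_j,x_j\rangle,\qquad\sigma_j(x)=(s_j(x)-\tau)_+,\qquad c_j=\Big(\frac{(1-\tau)^2}{1+r}\Big)^{j-1}.$$

We have $0\le s_j\le1$ on $K$ and $s_j>-r$ on $X$. Define $F$ on $X$ by

$$F_1(x)=x_1-V_1,\qquad F_j(x)=c_jx_j-\frac{c_{j-1}\,\sigma_{j-1}(x)^2}{s_j(x)+r}\,V_j\quad(2\le j\le N). \tag{10}$$

PROPOSITION 4.1 *The operator (10) is Minty-convex on $X$, and*

$$p(x)\ge c_N(1-s_N(x))^2,\quad\forall x\in K. \tag{11}$$

*Proof.* Fix $y\in X$. Up to an affine function of $x$, the value $f(x,y)$ equals

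$$c_N\|x_N\|^2+\sum_{j=1}^{N-1}c_j\big[\|x_j\|^2-\sigma_j(x)^2\big]+\sum_{j=2}^Nc_{j-1}(s_j(y)+r)\frac{\sigma_{j-1}(x)^2}{s_j(x)+r}.$$

Each bracket is the sum of $\|x_j\|^2-s_j^2$ and $s_j^2-(s_j-\tau)_+^2$. The first is convex because $\|V_j\|=1$. The second is convex because its derivative in $s_j$ is $2\min\{s_j,\tau\}$.

The function $a^2/b$ is jointly convex and nondecreasing in $a$ for $a\ge0$, $b>0$. Since $\sigma_{j-1}$ is convex and nonnegative and $s_j(y)+r>0$, the last sum is convex too.

Now let $x\in K$ and $E_j=\sum_{i\le j}\langle F_i(x),x_i-V_i\rangle$. We prove by induction that

$$E_j\ge c_j(1-s_j)^2.$$

First, $E_1=\|x_1-V_1\|^2\ge(1-s_1)^2$. For $j\ge2$ put $\mu=(1-s_j)/(s_j+r)\ge0$. The induction hypothesis and $\|x_j\|^2\ge s_j^2$ give

$$E_j\ge c_{j-1}\big[(1-s_{j-1})^2+\mu\sigma_{j-1}^2\big]-c_js_j(1-s_j).$$

We now use

$$a^2+\mu b^2\ge\frac\mu{1+\mu}(a+b)^2,\qquad1-s_{j-1}+\sigma_{j-1}\ge1-\tau,\qquad\frac\mu{1+\mu}=\frac{1-s_j}{1+r}.$$

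They yield $E_j\ge c_j(1-s_j)-c_js_j(1-s_j)=c_j(1-s_j)^2$. Finally $p(x)\ge E_N$, because $(V_1,\dots,V_N)\in K$. □

The next lemma allows us to hide $u_j$ from the points already chosen. It uses the Gaussian correlation inequality [17]: if $\gamma$ is the standard Gaussian measure on $\mathbb R^m$, then $\gamma(C\cap D)\ge\gamma(C)\gamma(D)$ for closed convex sets $C,D$ symmetric about the origin.

LEMMA 4.1 *If $P_1,\dots,P_j\in\Sigma$ and $j\le m$, there is a unit vector $u$ such that $u^TP_iu<24/m$ for all $i$.*

*Proof.* By Markov's inequality, each symmetric convex set $\{\xi:\xi^TP_i\xi\le2\}$ has Gaussian measure at least $1/2$. Their intersection therefore has measure at least $2^{-m}$. Markov's inequality applied to $\exp(-11\|\xi\|^2/2)$ gives

$$\gamma\{\|\xi\|^2\le m/12\}\le(e/12)^{m/2}<2^{-m}.$$

So the intersection contains a point $\xi$ with $\|\xi\|^2>m/12$. Take $u=\xi/\|\xi\|$. □

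PROPOSITION 4.2 *Let $m\ge\max\{N,\,24(1+r)/\tau\}$. For every deterministic method with $k$ evaluations on the sets (9), there is an operator (10) for which the output satisfies*

$$p(z^{k+1})\ge(1-\tau)^{2k+2}(1+r)^{-k}.$$

*Proof.* Let $F^{(j)}$ be obtained from (10) by deleting the fractions in the blocks of index greater than $j$. It depends only on $u_1,\dots,u_j$.

We choose these vectors successively. Suppose that $z^1,\dots,z^j$ have been generated. Every block of a point of $X$ has the form $Z+r(Z'-Z'')$ with $Z,Z',Z''\in\Sigma$, so it is $\preceq(1+r)P$ for some $P\in\Sigma$. Lemma 4.1, applied to the $j$th blocks, provides $u_j$ with

$$s_j(z^i)<\tau,\qquad i=1,\dots,j. \tag{12}$$

If $j\le k$, answer the evaluation at $z^j$ according to $F^{(j)}$. This determines $z^{j+1}$.

After $N$ stages, the operator (10) is defined. By (12), all the functions $\sigma_l$ with $l\ge j$ vanish near $z^j$. Hence $F=F^{(j)}$ near $z^j$, and the points constructed are those the method generates on $F$. Since $s_N(z^N)<\tau$, inequality (11) gives $p(z^N)\ge c_N(1-\tau)^2$, which is the assertion. □

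THEOREM 4.1 *Let $r>0$, $k\ge1$ and $\varepsilon\in(0,1)$. In a sufficiently large dimension there are sets $K\subset X$ satisfying (4), and a point $\bar x\in K$, with the following property. For every deterministic method with $k$ evaluations, there is a Minty-convex operator on $X$ such that $p(\bar x)=1$ and*

$$p(z^{k+1})\ge(1-\varepsilon)(1+r)^{-k}p(\bar x).$$

*Proof.* Choose $\tau$ with $(1-\tau)^{2k+2}\ge1-\varepsilon$, and then $m$ as in Proposition 4.2. Take $\bar x=0$. For every operator (10) we have $F(0)=(-V_1,0,\dots,0)$, so $p(0)=1$. □

Algorithm 3.2 started at $\bar x$ achieves $(1+r)^{-k}p(\bar x)$. Thus $(1+r)^{-k}$ is exactly the best reduction that such methods can guarantee in all dimensions. Higher derivatives, memory and additional computation do not improve it.

THEOREM 4.2 *For every $k\ge1$ there is a compact convex set $K$, with a self-concordant barrier of parameter $\nu\le97(k+1)^2$ and analytic centre $\bar x$, that has the following property. For every deterministic method with $k$ evaluations, there is an operator, Minty-convex on a neighbourhood of $K$, such that*

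$$p(z^{k+1})>p(\bar x)/12.$$

*Proof.* In (9) take $r=1/N$, $\tau=1/(2N)$ and $m=96N$. Proposition 4.2 applies and gives

$$p(z^{k+1})\ge\Big(1-\frac1{2N}\Big)^{2N}\Big(1+\frac1N\Big)^{-k}\ge\frac1{4e}.$$

The standard barrier

$$B(x)=-\sum_{j=1}^N\big[\log\det x_j+\log(1-\operatorname{tr}x_j)\big]$$

has parameter $\nu=N(m+1)\le97N^2$. Its minimizer has blocks $\bar x_j=I/(m+1)$. All the $\sigma_j$ vanish at $\bar x$, and $\langle\bar x_j,y_j\rangle\ge0$ for $y\in K$. Hence

$$p(\bar x)\le1+\sum_j\|\bar x_j\|^2\le1+\frac Nm=\frac{97}{96}<\frac{12}{4e}.\qquad\square$$

On these sets, reducing the gap by a factor $12$ requires order $\sqrt\nu$ evaluations in the worst case. By (8), $O(\sqrt\nu\log\nu)$ evaluations suffice.

## 5. Applications to equilibrium and optimization problems

Examples can be assembled from a few rules.

PROPOSITION 5.1

*i) The Minty-convex operators on $X$ form a convex cone containing all monotone affine maps.*

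*ii) If $G$ is Minty-convex on $Y$, then $L^TG(Lx+c)$ is Minty-convex on $\{x:Lx+c\in Y\}$.*

*iii) If $X$ is an open convex cone, then $F$ is Minty-convex iff $\langle F(x),x\rangle$ is convex and $\langle F(x),y\rangle$ is concave in $x$ for every $y\in X$.*

*Proof.* Parts i) and ii), and sufficiency in iii), follow from the definition. For necessity in iii), let $s\to0$ in $f(\cdot,sy)$ and $s\to\infty$ in $f(\cdot,sy)/s$. □

By iii), the functions $\log s$, $s^\alpha$ and $-s^{-\alpha}$, with $0\le\alpha\le1$, are Minty-convex on $(0,\infty)$. So is $Z\mapsto-Z^{-1}$ on the cone of positive definite matrices.

Consider a network equilibrium with queueing delays and affine interactions,

$$F(x)=Mx+b+\sum_i\frac{w_i}{c_i-\langle a_i,x\rangle}\,a_i,$$

where $w_i\ge0$, $c_i>0$, and $M$ is positive semidefinite but not necessarily symmetric. This operator is Minty-convex on the set where all denominators are positive. Suppose that $0\le\langle a_i,x\rangle\le\theta c_i$ on $K$ for all $i$, with $0<\theta<1$. Then (4) holds with $1+r=1/\theta$, and Algorithm 3.2 gives

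$$p(x_k)\le\theta^kp(x_0).$$

The rate is the bound on link utilization, whatever the size of the network and the matrix $M$.

Next consider the minimization on $K$ of

$$\psi(x)=-\sum_iw_i\log\langle a_i,x\rangle,\qquad w_i\ge0,$$

as in log-optimal investment. Suppose that $\min_K\langle a_i,\cdot\rangle\ge\eta\max_K\langle a_i,\cdot\rangle>0$ for all $i$, with $0<\eta<1$. Then $F=\nabla\psi$ is Minty-convex on the domain of $\psi$, and (4) holds with $r=\eta/(1-\eta)$. Each step of Algorithm 3.1 multiplies $g$ by at most $1-3\eta/4$. Algorithm 3.2 gives

$$\psi(x_k)-\min_K\psi\le p(x_k)\le(1-\eta)^kp(x_0).$$

Neither rate depends on the weights or the dimension.

## 6. Concluding remarks

Convexity of the Minty bifunction makes the subproblems of [11] convex. We have shown that it also controls the whole Taylor remainder of the operator. Under (4), this control determines exactly the dimension-free complexity of the variational inequality for deterministic methods with local evaluations.

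The operators (10) are not gradients, so better bounds may hold for optimization problems. The lower bounds also do not count iterations of Algorithm 3.1, whose subproblem uses $F$ globally. We leave open the optimal joint dependence on $\nu$ and on the accuracy, and the case in which $f(\cdot,y)$ becomes convex only after a convex term is added.
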